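\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}
\newtheorem{Thm}{Theorem}
\newtheorem{lemma}[Thm]{Lemma}
\newtheorem{corollary}[Thm]{Corollary}
\newtheorem{prop}[Thm]{Proposition}
\newcommand{\F}{\mathbb F}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\cT}{\mathcal T}
\DeclareMathOperator{\Spark}{Spark}
\DeclareMathOperator{\RIC}{RIC}

\begin{document}
\title{Exact Spark of Frequency Agile Radar\\ with Discrete Frequency Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A frequency agile radar (FAR) that sends $N$ pulses on continuously distributed carrier frequencies can identify $N/2$ targets. Practical radars hop over a finite set of frequencies, and the known guarantees for them are much weaker. This paper determines the spark of the sensing matrix when the number of frequencies equals the number $M$ of range bins and the Doppler grid has a prime number $L\ge N$ of points. For independent uniform codes and $M=o(N/\log^3N)$, the spark equals $M(N_{(1)}+1)$ with probability tending to one, where $N_{(1)}$ is the number of pulses on the least used frequency. For all $M=o(N/\log N)$, $\ell_0$ minimization recovers every scene of $(1/2-o(1))N$ targets, which is optimal including the constant. We also show that the number of recoverable targets can fall to $O(N/\log N)$ on a dyadic grid or under $\ell_1$ minimization.
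\end{abstract}

\section{Introduction}
A frequency agile radar (FAR) picks the carrier of each narrowband pulse at random from a wide band. The hopping pattern is hard for a jammer to anticipate, and coherent processing of the echoes provides high range resolution (HRR) \cite{Axelsson}. With $N$ pulses and $M$ HRR bins, however, there are only $N$ measurements of at least $MN$ range-Doppler cells. A basic question is how many targets these measurements determine.

Huang \emph{et al.} \cite{Huang} used compressed sensing (CS) to give two answers. If the frequency codes have a \emph{continuous} distribution, then the sensing matrix almost surely has spark $N+1$, and $\ell_0$ minimization recovers $N/2$ targets. If the codes take $M$ \emph{discrete} values, then a coherence bound guarantees on the order of $\sqrt{N/\log(MN)}$ targets, using $\ell_1$ minimization. Their spark proof shows that the bad codes form a set of measure zero, which gives no information about a finite alphabet. Indeed, their simulations show that discrete codes often fail to have full spark.

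The spark theorem was later extended to continuous distributions on several subbands \cite{Mishra}, and the coherence analysis to extended targets \cite{Wang} and multi-carrier arrays \cite{Caesar}. For discrete codes, two general tools go further than coherence. The first is the restricted isometry property (RIP) of subsampled Fourier matrices \cite{Haviv}. The recent bound of Burstein, Iosevich and Krause \cite{BIK} leads to order $N/(\log N\log(M\log N))$ targets, as we check in Section~\ref{sec:l1}. The second is Chebotarev's theorem, by which a Fourier matrix of prime order has no vanishing minor \cite{SL,Tao}. Applied to one carrier at a time, it gives about $N/(2M)$ targets on a prime Doppler grid. Its extension to certain composite orders in \cite{Loukaki} concerns special families of minors. The linear sparsity guarantee of \cite{Chen} concerns random supports, whereas we require recovery of every scene.

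This paper shows that, on a prime Doppler grid, discrete codes asymptotically identify as many targets as continuous codes. Our main result, Theorem~\ref{thm:main}, bounds the spark in terms of how often the two rarest frequencies are used. For independent uniform codes it gives, with high probability,
\[
\Spark(\bm\Phi)\ge N-O\big(\sqrt{NM\log N}+M\log N\big).
\]
Hence $(1/2-o(1))N$ targets are recoverable when $M=o(N/\log N)$. When $M=o(N/\log^3N)$, the theorem gives the exact value of the spark. If all frequencies are used equally often, in random order, the loss relative to full spark is only $O(M\log N)$. These are noiseless guarantees for $\ell_0$ minimization. We prove that $\ell_1$ minimization cannot match them, and that they fail on dyadic grids.

The proof starts with a reduction to positive characteristic, an idea taken from proofs of Chebotarev's theorem \cite{SL,Tao,Frenkel}. After the reduction, only the number of targets in each range bin matters. The main new step is a rank inequality for spaces of polynomial vectors. We turn it into an exponential tail bound by combining backwards analysis \cite{Seidel} with a standard exponential supermartingale \cite{Freedman}.

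Section~\ref{sec:model} describes the signal model, and Section~\ref{sec:cs} collects the facts from CS that we use. Section~\ref{sec:far} presents the results, and Section~\ref{sec:con} concludes. The appendices contain the proof of the main theorem.

We write $j=\sqrt{-1}$ and $x_+=\max\{x,0\}$. Logarithms are natural, vectors and matrices are in boldface, and $1\{\cdot\}$ is an indicator. Probability and expectation are denoted by $\mathbb P$ and ${\rm E}$. For a subspace $U$ of $\F^b$, where $\F$ is a field, $U[X]$ is the space of polynomial vectors with all coefficients in $U$.

\section{Signal Model}\label{sec:model}
\subsection{Radar Returns}
We use the model under which the theorems of \cite{Huang} are proved: the targets lie on a grid, and the dependence of the Doppler shift on the carrier is neglected. Pulse $n\in\{0,\dots,N-1\}$ has carrier $f_c+a_nB/M$, where $f_c$ is the lowest carrier, $B$ is the synthetic bandwidth, and $a_n\in\{0,\dots,M-1\}$ is the frequency code. The sampled echo from $K$ scatterers in one coarse range cell is
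\begin{equation}\label{eq:echo}
y_n=\sum_{k=1}^{K}\tilde\gamma_k e^{j\tilde p_ka_n+j\tilde q_kn},
\end{equation}
where $\tilde\gamma_k\in\mathbb C$ is an amplitude, and $\tilde p_k$ and $\tilde q_k$ are the normalized range and Doppler.

\subsection{Matrix Form}
Let the $\tilde p_k$ be multiples of $2\pi/M$ and the $\tilde q_k$ multiples of $2\pi/L$. Throughout, $2\le M<N\le L$. Then \eqref{eq:echo} reads $\bm y=\bm\Phi\bm x$, where $\bm x\in\mathbb C^{ML}$ is $K$-sparse and
\begin{equation}\label{eq:phi}
[\bm\Phi]_{n,l+mL}=e^{j2\pi ma_n/M}e^{j2\pi ln/L},\qquad 0\le m<M,\quad 0\le l<L.
\end{equation}
The matrix of \cite{Huang} is the case $L=N$. We write $N_c$ for the number of pulses with $a_n=c$, and $N_{(1)}\le N_{(2)}$ for the two smallest of $N_0,\dots,N_{M-1}$.

\subsection{Discussion of the Model}
The main theorem requires $L$ to be prime. The number of pulses is unrestricted: taking the least prime $L\ge N$ changes the Doppler step of \cite{Huang} by a factor $1-o(1)$. Arbitrarily fine prime grids are also allowed.

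We call the codes \emph{exchangeable} if their joint distribution is invariant under permutations of the pulses. Independent uniform codes are one example. Another is a \emph{balanced} code, that is, a uniformly random ordering of a sequence in which every $N_c$ is $\lfloor N/M\rfloor$ or $\lceil N/M\rceil$.

Some scenes are visible on only one carrier. For a code value $c$ and $\bm\alpha\in\mathbb C^L$, summing over $m$ shows that
\begin{equation}\label{eq:one}
x_{l+mL}=e^{-j2\pi mc/M}\alpha_l
\quad\Longrightarrow\quad
[\bm\Phi\bm x]_n=M\,1\{a_n=c\}f(n),\qquad f(n):=\sum_{l=0}^{L-1}\alpha_le^{j2\pi ln/L}.
\end{equation}
Such a scene is a null vector whenever $f$ vanishes on the pulses with code $c$. We will see that these are typically the sparsest null vectors.

\section{Review of Compressed Sensing}\label{sec:cs}
The two recovery programs that we consider are
\begin{align}
&\min_{\bm x}\|\bm x\|_0\quad\text{subject to}\quad\bm\Phi\bm x=\bm y,\tag{$P_0$}\label{P0}\\
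&\min_{\bm x}\|\bm x\|_1\quad\text{subject to}\quad\bm\Phi\bm x=\bm y.\tag{$P_1$}\label{P1}
\end{align}
A program \emph{recovers $K$ targets} if every $K$-sparse vector is the unique solution for its own measurements. The spark of $\bm\Phi$ is the size of its smallest linearly dependent set of columns. The restricted isometry constant $\RIC_r$ is the maximum of $|N^{-1}\|\bm\Phi\bm x\|_2^2-1|$ over $r$-sparse unit vectors.

\begin{Thm}[{\cite[Theorems 2.13 and 6.9]{FR}}]\label{thm:cs}
Program \eqref{P0} recovers $K$ targets if and only if $2K<\Spark(\bm\Phi)$. Program \eqref{P1} recovers $K$ targets if $\RIC_{2K}<1/3$.
\end{Thm}

If $2K\ge\Spark(\bm\Phi)$, two different $K$-sparse scenes have the same echoes. Thus
\[
K_{\max}:=\left\lfloor\frac{\Spark(\bm\Phi)-1}{2}\right\rfloor\le\frac N2
\]
is the largest number of targets that any method can recover. The following result is used only for the comparison in Section~\ref{sec:l1}.

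\begin{Thm}[{\cite[Theorems 1.4 and 1.6]{BIK}}]\label{thm:bik}
For $0<\epsilon<1/4$ there is a constant $C_\epsilon$ with the following property. Let $\bm H\in\mathbb C^{G\times G}$ have entries of modulus one and satisfy $\bm H^H\bm H=G\bm I$. Let $1\le r\le G$ and $C_\epsilon r\log(2r)\log(2eG/r)\le N\le G/2$. Form $\bm H'$ by keeping each row independently with probability $N/G$. Then, with probability at least $1-C_\epsilon G^{-2}$, all $r$-sparse unit vectors satisfy $|\|\bm H'\bm x\|_2^2-N|\le\epsilon N$.
\end{Thm}

\section{Sensing Matrix Properties with Discrete Codes}\label{sec:far}
We first state the spark theorem and its consequences. We then examine its assumptions and compare it with $\ell_1$ recovery.

\subsection{Spark Property}
\begin{Thm}\label{thm:main}
Let $2\le M<N\le L$ with $L$ prime, and let the codes be exchangeable. For $0<\delta<1$, put $\Lambda:=12800\log(N^6/\delta)$. With probability at least $1-\delta$,
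\begin{equation}\label{eq:main}
M\min\left\{N_{(1)}+1,\ \frac{N_{(1)}+N_{(2)}}2-\Lambda\right\}
\le\Spark(\bm\Phi)\le M(N_{(1)}+1).
\end{equation}
The upper bound holds for every code sequence.
\end{Thm}
\begin{proof}
The proof is given in Appendix~\ref{app:main}.
\end{proof}

The two sides of \eqref{eq:main} do not depend on $L$. They differ by at most $M(\Lambda+1)$, and they coincide if $N_{(2)}-N_{(1)}\ge2\Lambda+2$. The constant in $\Lambda$ has not been optimized and is too large to be informative for short pulse trains.

\begin{corollary}\label{cor:half}
Let $L$ be prime. For independent uniform codes, with probability at least $1-2\delta$,
\[
\Spark(\bm\Phi)\ge N-\sqrt{2NM\log(M/\delta)}-M\Lambda.
\]
For balanced codes, with probability at least $1-\delta$,
\[
\Spark(\bm\Phi)\ge N-M(\Lambda+1).
\]
In both cases, if $N\to\infty$ and $M=o(N/\log N)$, then $K_{\max}=(1/2-o(1))N$ with probability tending to one.
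\end{corollary}
\begin{proof}
The left side of \eqref{eq:main} is at least $M(N_{(1)}-\Lambda)$. For independent codes, use the Chernoff bound $\mathbb P(N_c\le N/M-x)\le e^{-Mx^2/(2N)}$ and a union bound over $c$. For balanced codes, use $N_{(1)}\ge N/M-1$. The last assertion follows with $\delta=1/N$.
\end{proof}

A radar may use $M^\star$ equally spaced frequencies for $M$ range bins, where $M<M^\star<N$. Its sensing matrix consists of columns of \eqref{eq:phi} with $M^\star$ in place of $M$. The lower bounds therefore hold for it with the same replacement.

Under a slightly stronger condition on $M$, the spark is known exactly.

\begin{corollary}\label{cor:exact}
Let $L$ be prime and let the codes be independent and uniform. If $N\to\infty$ and $M=o(N/\log^3N)$, then
\[
\mathbb P\big(\Spark(\bm\Phi)=M(N_{(1)}+1)\big)\to1.
\]
\end{corollary}
\begin{proof}
Take $\delta=1/N$ and $g=\lceil2\Lambda+2\rceil=O(\log N)$. It suffices to show that the gap $N_{(2)}-N_{(1)}$ is at least $g$ with probability tending to one. Put $\mu=N/M$ and $r=\sqrt{6\mu\log N}=o(\mu)$. By the Chernoff bound, all counts are within $r$ of $\mu$, except with probability $2/N$. Let $\mathcal G$ be the set of count vectors that have this property and have gap less than $g$.

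Let $J=\lfloor g^{-1}\sqrt{\mu/\log N}\rfloor$, which tends to infinity. Given a vector in $\mathcal G$ and $1\le i\le J$, move $ig$ units from a smallest entry to a different, largest entry, breaking ties by a fixed rule. The new vector has a unique smallest and a unique largest entry. Its gap has grown by $ig$, or by $2ig$ if $M=2$. Hence the new vector determines both $i$ and the old vector. For large $N$, the move multiplies the multinomial probability by at least
\[
\left(\frac{\mu-2r}{\mu+2r}\right)^{ig}\ge e^{-8rig/\mu}\ge e^{-20}.
\]
Summing over $i$ and $\mathcal G$ gives $Je^{-20}\,\mathbb P(\mathcal G)\le1$, so $\mathbb P(\mathcal G)\to0$.
\end{proof}

\subsection{Limits of the Guarantee}
Randomness is needed in Theorem~\ref{thm:main}. Let $M=2$, let $N=L$ be an odd prime, and let $(-1)^{a_n}$ be the Legendre symbol $\chi(n)$ for $n\ne0$. By the Gauss sum formula, the difference of columns $(-1)^{a_n}(1-e^{j2\pi n/N})$ is a constant multiple of $\sum_l(\chi(l)-\chi(l-1))e^{j2\pi ln/N}$. Since $\sum_l\chi(l(l-1))=-1$, exactly $(N+3)/2$ of these coefficients are nonzero. The spark is thus at most $(N+7)/2$, although $M(N_{(1)}+1)=N+1$.

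The assumption on the grid and the choice of \eqref{P0} also matter. Part (i) below adapts the Dirac comb example of \cite{CRT}.

\begin{prop}\label{prop:limits}
Let $L=N\to\infty$ and $2\le M\le\sqrt N$, with independent uniform codes. With probability tending to one, the following hold.

(i) If $N$ is a power of two, then $\Spark(\bm\Phi)\le8N/\log N$.

(ii) For any $N$, prime or not, \eqref{P1} fails on some scene with $O(N/\log N)$ targets.
\end{prop}
\begin{proof}
Consider $\lfloor N/h\rfloor$ fixed disjoint sets of $h\le\frac14M\log N$ pulses. Each avoids the code $0$ with probability $(1-1/M)^h\ge4^{-h/M}\ge N^{-0.35}$, independently of the others. There are at least $\lfloor4\sqrt N/\log N\rfloor$ sets. With probability tending to one, some set therefore avoids the code $0$. Any $f$ supported on that set gives a null vector by \eqref{eq:one} with $c=0$.

For (i), let $h$ be a power of two in $(\frac18M\log N,\frac14M\log N]$, and use the residue classes modulo $N/h$. The indicator of a class has $N/h$ nonzero Fourier coefficients. The null vector has $MN/h\le8N/\log N$ nonzero entries.

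For (ii), let $r=\lfloor\frac18M\log N\rfloor$ and use blocks of $h=2r$ consecutive pulses. If the selected block starts at $n_0$, take
\[
\alpha_l=e^{-j2\pi ln_0/N}\Big(\sum_{i=0}^{r-1}e^{-j2\pi li/N}\Big)^2.
\]
Then $f$ is supported on the block and $\|\bm\alpha\|_1=Nr$. Representing $l$ in $(-N/2,N/2]$, we have $|\alpha_l|\le N^2/(4l^2)$ for $l\ne0$. The indices with $|l|>\lceil N/r\rceil$ thus contribute less than $Nr/2$. Consequently, more than half of the $\ell_1$ norm of the null vector $\bm x$ lies on at most $M(2\lceil N/r\rceil+1)=O(N/\log N)$ entries. If $\bm x'$ is its restriction to these entries, then $\bm x'-\bm x$ has the same measurements as $\bm x'$ and a smaller $\ell_1$ norm.
\end{proof}

\subsection{Restricted Isometry Property}\label{sec:l1}
The RIP of the FAR matrix was posed as a question in \cite{Huang}. For comparison with Theorem~\ref{thm:main}, we record what follows from \cite{BIK}. Only a change of sampling model is needed.

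\begin{prop}\label{prop:rip}
Let $L=N$, not necessarily prime, with independent uniform codes. For each $\delta\in(0,1)$ there is a constant $C'_\delta$ such that, if $1\le K\le N$ and $N\ge C'_\delta K\log(2K)\log(eMN/K)$, then $\RIC_{2K}<1/3$ with probability at least $1-\delta$. On this event \eqref{P1} recovers $K$ targets.
\end{prop}
\begin{proof}
Let $\bm H$ be the $MN\times MN$ matrix whose row $(n,c)$ is the row that pulse $n$ has in \eqref{eq:phi} when $a_n=c$. It is a Kronecker product of Fourier matrices. Form $\bm H'$ by keeping each row independently with probability $1/M$. If exactly one row $(n,c)$ of pulse $n$ is kept, set $a_n=c$. This happens with probability $\beta=(1-1/M)^{M-1}\ge1/e$. Otherwise draw $a_n$ uniformly and independently. The resulting codes are independent and uniform. Given the codes, row $(n,c)$ is kept with probability $\beta\,1\{a_n=c\}+(1-\beta)/M$. For unit $\bm x$, therefore,
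\[
{\rm E}\big[\|\bm H'\bm x\|_2^2-N\mid a_0,\dots,a_{N-1}\big]=\beta\big(\|\bm\Phi\bm x\|_2^2-N\big).
\]
The random variable on the left is always at most $MN$ in modulus. Jensen's inequality and Theorem~\ref{thm:bik} give ${\rm E}[\RIC_{2K}]\le e(\epsilon+C_\epsilon/N^2)$. Take $\epsilon=\delta/(6e)$, choose $C'_\delta$ large enough, and apply Markov's inequality.
\end{proof}

For prime $N=L$ and $M\le\sqrt N$, the number of targets recovered by \eqref{P1} thus lies between constant multiples of $N/(\log N\log(M\log N))$ and $N/\log N$. The echoes nevertheless determine $(1/2-o(1))N$ targets. In particular, no condition that also guarantees uniform $\ell_1$ recovery can yield Corollary~\ref{cor:half}.

\section{Conclusion}\label{sec:con}
We determined the spark of the FAR sensing matrix with discrete random codes on a prime Doppler grid. With $M=o(N/\log N)$ frequencies, $N$ pulses identify $(1/2-o(1))N$ targets, as they do with a continuum of frequencies. For independent codes and $M=o(N/\log^3N)$, the least used frequency determines the exact spark with probability tending to one. The spark theorem provides neither an efficient decoder nor a noise bound, and it does not cover carrier-dependent Doppler shifts.

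\appendices
\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
We use three lemmas. The first turns dependent columns into a polynomial vector with prescribed zeros. The second controls the spaces in which this vector can lie. The third shows that a given space is unlikely to contain such a vector.

Let $\zeta=e^{j2\pi/L}$ and $\eta=e^{j2\pi/M}$. The ring $\mathbb Z[\zeta,\eta]$ consists of algebraic integers, so $L$ is not a unit in it. Fix a maximal ideal containing $L$, and let $\F$ be the quotient field. Its characteristic is $L$, so $0,\dots,N-1$ are distinct in $\F$. The image of $\zeta$ is $1$, because $(\zeta-1)^L$ maps to zero. The image $\omega$ of $\eta$ has order $M$, because $\prod_{m=1}^{M-1}(1-\eta^m)=M$ is nonzero in $\F$. Hence the vectors
\[
\bm\phi_m:=(\omega^{mc})_{c=0}^{M-1},\qquad 0\le m<M,
\]
form a basis of $\F^M$.

A finite-dimensional space of polynomial vectors is \emph{nested} if it has the form $\bigoplus_{i\ge0}X^iU_i$, where $U_0\supseteq U_1\supseteq\cdots$ are spaces of constant vectors. For $\bm k\in\{0,\dots,N\}^M$, define the nested space
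\begin{equation}\label{eq:Wk}
W(\bm k):=\bigoplus_{i\ge0}X^iU_i,\qquad U_i:={\rm span}\{\bm\phi_m:k_m>i\}.
\end{equation}
Its dimension is $\sum_mk_m$. For any subspace $U\subseteq\F^M$, the space $W(\bm k)\cap U[X]=\bigoplus_iX^i(U_i\cap U)$ is also nested.

\begin{lemma}\label{lem:reduce}
Suppose that $K\le N$ columns of $\bm\Phi$ are dependent, and that $k_m$ of them belong to range bin $m$. Then there is a nonzero $\bm u=(u_c)_c\in W(\bm k)$ with
\begin{equation}\label{eq:zeros}
u_{a_n}(n)=0,\qquad 0\le n<N.
\end{equation}
\end{lemma}
\begin{proof}
The chosen columns in bin $m$ are $(\eta^{ma_n}z_i^n)_n$, $0\le i<k_m$, where the $z_i$ are distinct powers of $\zeta$. Replace $z_i^n$ by the divided difference of $z\mapsto z^n$ at $z_0,\dots,z_i$. This is an invertible triangular column operation over $\mathbb C$. The divided difference is the sum of all $\binom ni$ monomials of degree $n-i$ in $z_0,\dots,z_i$, and is zero if $n<i$.

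The new $N\times K$ matrix therefore has entries in $\mathbb Z[\zeta,\eta]$, and all its $K\times K$ minors vanish. Its image over $\F$ has entries $\omega^{ma_n}\binom ni$, and so these columns are dependent too. Let $\xi_{m,i}\in\F$ be the coefficients of a nontrivial dependence. Since $i<L$, the expression $\binom Xi$ is a polynomial of degree $i$ over $\F$. Thus $\bm u=\sum_{m,i}\xi_{m,i}\binom Xi\bm\phi_m$ is nonzero, lies in $W(\bm k)$, and satisfies \eqref{eq:zeros}.
\end{proof}

For a set $\cB$ of code values, let $\F^{\cB}$ be the space of vectors supported on $\cB$. Part (i) below uses the consecutive-zeros argument of Donoho and Stark \cite{DS}.

\begin{lemma}\label{lem:count}
(i) If $\sum_mk_m=K$, then $\dim(W(\bm k)\cap\F^{\cB}[X])\le K|\cB|/M$.

(ii) Fix $U\subseteq\F^M$ of dimension $b$. As $\bm k$ varies, there are at most $(M(N+1))^b$ distinct spaces $W(\bm k)\cap U[X]$.
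\end{lemma}
\begin{proof}
(i) Let $r=\dim U_i\ge1$. By the Vandermonde determinant, any $r$ cyclically consecutive coordinates determine an element of $U_i$. By averaging, some such window contains at most $r|\cB|/M$ elements of $\cB$. Hence $\dim(U_i\cap\F^{\cB})\le r|\cB|/M$. Now sum over $i$.

(ii) Let $\psi_m$ be the linear functional on $U$ that gives the coefficient of $\bm\phi_m$. Then $U_i\cap U$ is the common kernel of the $\psi_m$ with $k_m\le i$. List the functionals in order of nondecreasing $k_m$, and discard each one that is spanned by its predecessors. Exactly $b$ remain, and none of the common kernels changes. The $b$ remaining pairs $(m,k_m)$ therefore determine every $U_i\cap U$.
\end{proof}

The third lemma allows a general alphabet $\cB\cup\{*\}$, where $|\cB|=b\ge1$. Polynomial vectors are indexed by $\cB$, and we set $u_*:=0$, so the symbol $*$ imposes no condition in \eqref{eq:zeros}. Fix nonnegative integer counts $N_c$, $c\in\cB\cup\{*\}$, with sum $N$. Put $\pi_c=N_c/N$ and $\pi(\cC)=\sum_{c\in\cC}\pi_c$.

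For $0<\sigma\le1$, call $\bm u$ \emph{$\sigma$-spread} if $u_c\ne0$ for all $c\in\cB$, and $\pi(\cC)\le1-\sigma$ for every $\cC\subseteq\cB$ on which the components of $\bm u$ are proportional. Here and below, proportional means equal up to nonzero factors in $\F$.

\begin{lemma}\label{lem:key}
Let $W\subseteq\F^{\cB}[X]$ be nested, and let $(a_n)$ be uniformly distributed over the sequences with counts $(N_c)$. The probability that some $\sigma$-spread $\bm u\in W$ satisfies \eqref{eq:zeros} is at most
\[
\big(e(N+1)\big)^b\exp\left(-\frac{\sigma(N-N_*-\dim W)}{1600}\right).
\]
\end{lemma}
\begin{proof}
The proof is given in Appendix~\ref{app:key}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For the upper bound, choose $c$ with $N_c=N_{(1)}$. Since $N_c+1\le L$, there is a nonzero $\bm\alpha$, supported on $N_c+1$ indices, for which $f$ vanishes on the $N_c$ pulses with code $c$. By \eqref{eq:one}, it gives a null vector with at most $M(N_{(1)}+1)$ nonzero entries.

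For the lower bound, condition on the counts. By exchangeability, the code sequence is then a uniformly random arrangement. Put $\bar N=(N_{(1)}+N_{(2)})/2\le N/M$. Let $K$ be the largest integer strictly below the left side of \eqref{eq:main}. We may assume $K\ge1$, and we have
\begin{equation}\label{eq:K}
K<M(N_{(1)}+1),\qquad K\le M(\bar N-\Lambda)\le N-M\Lambda.
\end{equation}
If the lower bound fails, some $K$ columns are dependent. Take $\bm k$ and $\bm u$ from Lemma~\ref{lem:reduce}.

The vector $\bm u$ has at least two nonzero components. Indeed, if $u_c$ were the only one, Lemma~\ref{lem:count}(i) and nestedness would give $\deg u_c<\lfloor K/M\rfloor\le N_{(1)}$. This is impossible, since $u_c$ has $N_c\ge N_{(1)}$ roots. We now distinguish two cases.

\emph{Case 1: every set $\cC$ on which the components are nonzero and proportional has $\pi(\cC)\le1/2$.}
Let $\cB=\{c:u_c\ne0\}$, $b=|\cB|\ge2$, $U=\F^{\cB}$ and $W=W(\bm k)\cap U[X]$. Replace all code values outside $\cB$ by $*$. Then $\bm u$ is $\sigma$-spread with $\sigma=1/2$. Any $b\ge2$ counts sum to at least $b\bar N$. Lemma~\ref{lem:count}(i) and \eqref{eq:K} therefore give
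\begin{equation}\label{eq:case1}
\sigma(N-N_*-\dim W)\ge\tfrac12(b\bar N-bK/M)\ge b\Lambda/2.
\end{equation}

\emph{Case 2: some such set $\cC$ has $\pi(\cC)>1/2$.}
Take $\cC$ maximal. Its components have a common degree $i$, and each vanishes at all pulses with codes in $\cC$. Thus
\[
N/2<N\pi(\cC)\le i<K\le N.
\]
In particular, $\cC$ omits some code value. Since $i>K/2$, exactly one index $m$ has $k_m>i$. The coefficient of $X^i$ in $\bm u$ is therefore a nonzero multiple of $\bm\phi_m$. It follows that no component of $\bm u$ is zero, and that $u_c/u_{c'}=\omega^{m(c-c')}$ for $c,c'\in\cC$. Hence $\bm u$ lies in $W=W(\bm k)\cap U[X]$, where
\[
U=\{\bm v\in\F^M:\ \bm v|_{\cC}\text{ is a multiple of }\bm\phi_m|_{\cC}\},\qquad b:=\dim U=M-|\cC|+1\ge2.
\]
Identify $U$ with $\F^b$ by keeping one coordinate in $\cC$ and all coordinates outside $\cC$. Merge the code values in $\cC$ into one symbol. This preserves \eqref{eq:zeros} on $W$. No pulse receives the symbol $*$.

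By \eqref{eq:K}, $K>N-K\ge M\Lambda\ge M$. Hence $N_{(1)}\ge1$ and $N<2K<4MN_{(1)}$. Therefore
\[
1-\pi(\cC)\ge\frac{(b-1)N_{(1)}}N\ge\frac{b-1}{4M}\ge\frac b{8M}=:\sigma.
\]
By maximality, no other component is proportional to that of the merged symbol. The other symbols together have weight less than $\pi(\cC)$. Thus $\bm u$ is $\sigma$-spread, and
\begin{equation}\label{eq:case2}
\sigma(N-N_*-\dim W)\ge\sigma(N-K)\ge b\Lambda/8.
\end{equation}

It remains to take a union bound. For each $b\ge2$, there are at most $M^b$ choices of $\cB$ in Case~1, and at most $M^b$ choices of $(\cC,m)$ in Case~2. Each choice fixes $U$, $\sigma$ and the relabeling of the codes. A fixed relabeling of a uniformly random arrangement is again uniform. By Lemma~\ref{lem:count}(ii), each choice leads to at most $(M(N+1))^b$ spaces $W$. Apply Lemma~\ref{lem:key} to those that satisfy \eqref{eq:case1} or \eqref{eq:case2}, respectively. The failure probability is at most $2\sum_{b\ge2}\rho^b$, where
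\[
\rho=eM^2(N+1)^2e^{-\Lambda/12800}\le e\delta/N^2\le\delta/2.
\]
Here we used $M\le N-1$ and $N\ge3$. The failure probability is thus at most $4\rho^2\le\delta$, whatever the counts.
\end{proof}

\section{Proof of Lemma~\ref{lem:key}}\label{app:key}
A pulse is redundant if its condition in \eqref{eq:zeros} follows from those of the other pulses. We first show that a spread solution forces more redundant pulses than one would predict by drawing each code afresh. We then show that such a surplus is exponentially unlikely.

Write $W=\bigoplus_iX^iU_i$, and let
\[
W^+:=W+XW=U_0\oplus XW.
\]
This space is nested, contains $W$, and has dimension at most $\dim W+b$. For any code sequence and any set $I$ of pulses, define
\[
V_I:=\{\bm w\in W:\ w_{a_n}(n)=0\text{ for all }n\in I\},
\]
and define $V_I^+$ in the same way from $W^+$. With $n\in I$ in the first line, put
\begin{align*}
\cC_n(I)&:=\{c\in\cB:\ w_c(n)=0\text{ for all }\bm w\in V^+_{I\setminus\{n\}}\},\qquad p_n(I):=\pi(\cC_n(I)),\\
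A(I)&:=|\{n\in I:\ a_n\ne*,\ V_{I\setminus\{n\}}=V_I\}|,\\
\varepsilon(I)&:=\sum_{c\in\cB\cup\{*\}}\big(|\{n\in I:a_n=c\}|-2\pi_c|I|\big)_+.
\end{align*}
Thus $A$ counts redundant pulses for $W$, while $p_n$ is the chance that a fresh code makes pulse $n$ redundant for $W^+$. The term $\varepsilon$ measures how unevenly the symbols occur in $I$.

\subsection{A Rank Inequality}
In this subsection, the code sequence and $I$ are fixed, and we omit the argument $I$.

\begin{lemma}\label{lem:rank}
Suppose that $V_I$ contains a $\sigma$-spread vector $\bm u$. Let $\Delta=A-\sum_{n\in I}p_n$ and $D=\Delta+\varepsilon$. Then
\begin{equation}\label{eq:rank}
\sum_{n\in I}p_n(1-p_n)\le20D\qquad\text{and}\qquad\sigma A\le20D.
\end{equation}
\end{lemma}
\begin{proof}
Let $t=|I|$, $\cT_c=\{n\in I:c\in\cC_n\}$ and $z_c=|\cT_c|$, so that $z_*=0$. Then
\begin{equation}\label{eq:Delta}
\Delta=\sum_{c\in\cB\cup\{*\}}\pi_c(A-z_c).
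\end{equation}
If all $z_c$ vanish, then all $p_n$ vanish and $D\ge A$, which proves \eqref{eq:rank}. Otherwise, label the symbols so that $z_1=\max_cz_c\ge1$.

\emph{Step 1: removing the essential pulses.}
Call $n\in I$ essential if $V_{I\setminus\{n\}}\ne V_I$. Let $\mathcal E$ be the set of essential pulses, and put $V'=V_{I\setminus\mathcal E}$. Only $A$ pulses in $I\setminus\mathcal E$ impose a condition, so
\begin{equation}\label{eq:codim}
\dim W-\dim V'\le A.
\end{equation}
For each $n\in\mathcal E$, choose $\bm g^{(n)}\in V_{I\setminus\{n\}}$ with $g^{(n)}_{a_n}(n)=1$. If $\bm w\in V'$, then $\bm w-\sum_{n\in\mathcal E}w_{a_n}(n)\bm g^{(n)}\in V_I$. Thus $V'$ is spanned by $V_I$ and the $\bm g^{(n)}$.

We claim that, for $n\in I$ and nonzero $\bm w\in V'$,
\begin{equation}\label{eq:lead}
\bm w=(X-n)^k\tilde{\bm w},\quad\tilde{\bm w}(n)\ne\bm0
\quad\Longrightarrow\quad\tilde w_c(n)=0\ \text{ for all }c\in\cC_n.
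\end{equation}
Let $Z=V^+_{I\setminus\{n\}}$. If $\bm f\in Z$ and $\bm f(n)=\bm0$, then $\bm f/(X-n)\in Z$. Indeed, the coefficient of $X^i$ in the quotient is a combination of coefficients of $\bm f$ of degree greater than $i$, so the quotient lies in the nested space $W^+$. Division also preserves the zeros at the other pulses.

Choose $\bm f^{(1)},\dots,\bm f^{(r)}\in Z$ whose values at $n$ form a basis of $\{\bm f(n):\bm f\in Z\}$. From any element of $Z$ we can subtract a combination of the $\bm f^{(i)}$, divide by $X-n$, and remain in $Z$. By iteration, every element of $Z$ is a combination of the $\bm f^{(i)}$ with coefficients in the power series ring $\F[[X-n]]$.

The same holds for every element of $V'$. Indeed, $Z$ contains $V_I$, and it contains $\bm g^{(n)}$ if $n\in\mathcal E$. For $n'\in\mathcal E\setminus\{n\}$, it contains $(X-n')\bm g^{(n')}$, and $X-n'$ is invertible in $\F[[X-n]]$. Now expand $\bm w$ in this way, and factor out the largest power of $X-n$ common to the coefficients. The value at $n$ of what remains is a nontrivial combination of the independent vectors $\bm f^{(i)}(n)$. It is nonzero, so it equals $\tilde{\bm w}(n)$, and its coordinates in $\cC_n$ vanish. This proves \eqref{eq:lead}. In particular,
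\begin{equation}\label{eq:vanish}
w_c\text{ vanishes on }\cT_c\quad\text{for all }\bm w\in V'\text{ and }c\in\cB.
\end{equation}

\emph{Step 2: splitting off the first coordinate.}
Let $\kappa-1$ be the largest degree of $w_1$ for $\bm w\in W$. It exists because $u_1\ne0$. Choose $\bm v\in U_{\kappa-1}$ with $v_1=1$. By nestedness,
\[
W=\{q\bm v:\ q\in\F[X],\ \deg q<\kappa\}\oplus W^0,\qquad W^0:=\{\bm w\in W:w_1=0\}.
\]
Applying \eqref{eq:lead} at a point of $\cT_1$ shows that $V'$ contains no nonzero vector $q\bm v$. Hence $\kappa\le A$ by \eqref{eq:codim}. Also, $u_1$ vanishes on $\cT_1$, so $z_1<\kappa$. Put $\gamma=A-z_1$. By \eqref{eq:Delta},
\begin{equation}\label{eq:gamma}
0<\kappa-z_1\le\gamma\le\Delta\le D,
\end{equation}
and every term in \eqref{eq:Delta} is nonnegative.

The space $W^0$ is nested. Its projection to coordinate $c$ therefore consists of all polynomials of degree less than some integer $\lambda_c\ge0$. Consider the map $\bm w\mapsto(w_1|_{\cT_1},w_c|_{\cT_c})$ on $W$. Its first part has rank $z_1$ and vanishes on $W^0$. Its second part has rank $\min\{z_c,\lambda_c\}$ on $W^0$. The whole map has rank at most $A$, by \eqref{eq:codim} and \eqref{eq:vanish}. Hence
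\begin{equation}\label{eq:min}
\min\{z_c,\lambda_c\}\le\gamma,\qquad c\in\cB.
\end{equation}

\emph{Step 3: counting the pulses.}
Call a symbol $c$ heavy if $z_c>\gamma$, and light otherwise. The symbol $*$ is light. Every light symbol has $z_c\le\min\{\gamma,z_1\}\le A/2$. If $\theta$ is the total $\pi$-weight of the light symbols, then \eqref{eq:Delta} gives
\begin{equation}\label{eq:theta}
\theta A\le2\Delta.
\end{equation}

For heavy $c$, \eqref{eq:min} gives $\lambda_c\le\gamma<z_c$. By \eqref{eq:vanish}, all heavy components of a vector in $V'\cap W^0$ are then zero. Consider a combination $\bm w=\sum\xi_n\bm g^{(n)}$ over the essential pulses with heavy codes. If $w_1=0$, then $\bm w\in V'\cap W^0$, and so $\xi_n=w_{a_n}(n)=0$ for each such pulse. The corresponding polynomials $g_1^{(n)}$ are thus linearly independent. They have degree less than $\kappa$ and vanish on $\cT_1$, so there are at most $\kappa-z_1\le\gamma$ of them.

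At most $A$ pulses with heavy codes are not essential, and at most $2\theta t+\varepsilon$ pulses have light codes. Therefore
\begin{equation}\label{eq:t}
t\le A+\gamma+\varepsilon+2\theta t\le A+D+2\theta t.
\end{equation}

\emph{Step 4: the two inequalities.}
If $D\ge A/20$, then \eqref{eq:rank} follows from $\sum_np_n\le A$ and $\sigma\le1$. Suppose that $D<A/20$. Then $\theta<1/10$ by \eqref{eq:theta}, and \eqref{eq:t} gives $t\le3A/2$. Hence $2\theta t\le3\theta A\le6D$. Using \eqref{eq:t} again, we get $t\le A+7D$. It follows that
\[
\sum_{n\in I}p_n(1-p_n)\le\sum_{n\in I}(1-p_n)=t-A+\Delta\le8D,
\]
which proves the first inequality.

We also have $t-z_1=t-A+\gamma\le8D$. If $z_c>A/2$, then $c$ is heavy and
\[
|\cT_c\cap\cT_1|\ge z_c-(t-z_1)>10D-8D\ge\gamma\ge\lambda_c.
\]
The polynomial $u_c-v_cu_1$ is component $c$ of $\bm u-u_1\bm v\in W^0$, so its degree is less than $\lambda_c$. It vanishes on $\cT_c\cap\cT_1$ and must be zero. Thus all components with $z_c>A/2$ are proportional to $u_1$. Since $\bm u$ is $\sigma$-spread, the symbols with $z_c\le A/2$ have weight at least $\sigma$. Now \eqref{eq:Delta} gives $D\ge\Delta\ge\sigma A/2$, which proves the second inequality.
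\end{proof}

\subsection{The Tail Bound}
For the moment, let the codes be independent with distribution $\pi$. Write $V$ and $V^+$ for $V_I$ and $V_I^+$ when $I$ contains all pulses, and set
\[
h:=|\{n:a_n\ne*\}|-\dim W+\dim V.
\]
Define $h^+$ in the same way from $W^+$ and $V^+$. Since $V\subseteq V^+$, we have $h^+\ge h-b$.

Fix an ordering $\tau=(n_1,\dots,n_N)$ of the pulses, and let $I_t=\{n_1,\dots,n_t\}$. Each new condition lowers the dimension of the solution space by at most one. Hence, for every ordering,
\begin{equation}\label{eq:h}
h=\sum_{t=1}^N1\{a_{n_t}\ne*,\ V_{I_{t-1}}=V_{I_t}\},\qquad
h^+=\sum_{t=1}^NJ_t,\quad J_t:=1\{a_{n_t}\in\cC_{n_t}(I_t)\}.
\end{equation}
The set $\cC_{n_t}(I_t)$ depends only on the codes in $I_{t-1}$. Given these codes, $J_t$ is a Bernoulli variable with mean $P_t:=p_{n_t}(I_t)$. Put $s=1/40$. Since $e^x\le1+x+x^2$ for $|x|\le1$, the conditional expectation of $e^{s(J_t-P_t)}$ is at most $e^{s^2P_t(1-P_t)}$. Thus ${\rm E}[e^{S_\tau}]\le1$, where
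\[
S_\tau:=sh^+-s\sum_{t=1}^N\big(P_t+sP_t(1-P_t)\big).
\]
Let $\langle\cdot\rangle$ denote the average over all orderings, with the codes held fixed. By Jensen's inequality, $S:=\langle S_\tau\rangle$ satisfies
\begin{equation}\label{eq:mgf}
{\rm E}[e^S]\le1.
\end{equation}

Now fix a code sequence that has the prescribed counts and for which $V$ contains a $\sigma$-spread vector. We bound $S$ from below. Every $V_I$ contains $V$, so Lemma~\ref{lem:rank} applies to every $I$ and gives
\[
\sum_{n\in I}\big(p_n+sp_n(1-p_n)\big)\le A+\varepsilon-\frac D2\le\Big(1-\frac\sigma{40}\Big)A+\varepsilon.
\]
In a uniformly random ordering, $n_t$ is uniform on $I_t$ once the set $I_t$ is given. By \eqref{eq:h}, we therefore have $h=\sum_t\langle A(I_t)\rangle/t$. For the same reason,
\begin{equation}\label{eq:back}
\sum_{t=1}^N\big\langle P_t+sP_t(1-P_t)\big\rangle\le\Big(1-\frac\sigma{40}\Big)h+\sum_{t=1}^N\frac{\langle\varepsilon(I_t)\rangle}t.
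\end{equation}

To bound the last sum, let $Y$ be the number of occurrences of a symbol $c$ in $I_t$. It is hypergeometric with mean $\mu=\pi_ct$. The expectation of a convex function of $Y$ is at most that for sampling with replacement \cite[Theorem 4]{Hoeffding}, so $\langle e^Y\rangle\le e^{(e-1)\mu}$. Using $(Y-2\mu)_+\le e^{-2\mu}(e^Y-1)$ and $e^x-1\le xe^x$, we obtain
\[
\langle(Y-2\mu)_+\rangle\le(e-1)\mu\,e^{-(3-e)\mu}.
\]
Dividing by $t$ and summing over $t\ge1$ gives at most $(e-1)/(3-e)<7$. There are $b+1$ symbols, so the last sum in \eqref{eq:back} is at most $7(b+1)$. Consequently,
\[
S\ge s\Big(h^+-h+\frac{\sigma h}{40}-7(b+1)\Big)\ge\frac{\sigma h}{1600}-b\ge\frac{\sigma(N-N_*-\dim W)}{1600}-b.
\]

By \eqref{eq:mgf} and Markov's inequality, the sequences under consideration have total probability at most
\[
e^b\exp\left(-\frac{\sigma(N-N_*-\dim W)}{1600}\right)
\]
in the independent model. In that model there are at most $(N+1)^b$ count vectors, and $(N\pi_c)_c$ is a most probable one \cite[proof of Theorem 11.1.3]{CT}. The prescribed counts thus occur with probability at least $(N+1)^{-b}$. Given the counts, the sequence is uniformly distributed. Dividing by their probability proves Lemma~\ref{lem:key}.\hfill$\square$

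\end{document}
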